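\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\kemeny}{\mathcal{K}}
\newcommand{\liftK}{\mathcal{K}^{\textup{lift}}}
\newcommand{\Pl}{P^{\textup{lift}}}
\newcommand{\pl}{p^{\textup{lift}}}
\newcommand{\pil}{\pi^{\textup{lift}}}
\newcommand{\Snl}{\mathcal{S}}
\newcommand{\Sl}{\mathcal{S}^{\textup{lift}}}

\begin{document}

\title{Lifted Kemeny Constant Bounds via a Race Between Two Patrollers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of John, D\'iaz-Garc\'ia, Marden, and Bullo on lifted Markov Chains (MCs). For a finite irreducible MC with conductance $\Phi$, the theorem places the optimal lifted Kemeny constant over irreducible liftings between $1/(2\Phi)$ and the Kemeny constant of the MC. We obtain the lower bound by sending two independent patrollers after the same target and applying one union bound. The argument needs no auxiliary lemma and gives the stronger bound $1+1/(2\Phi)$, which is asymptotically attained on a family of two-node examples. The upper bound follows by attaching random labels to a trajectory. We also show that the optimal value must in general be read as an infimum.
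\end{abstract}

\section{Introduction}
In this paper we study how much a patroller on a graph can gain from memory. A memoryless stochastic patrol strategy is a Markov Chain (MC) $P$ on the nodes. A lifting of $P$ adds memory by splitting nodes into virtual states, while using each edge with the same long-run frequency as $P$. John, D\'iaz-Garc\'ia, Marden, and Bullo~\cite{JDMB} score a lifting by its mean time to reach a random target, which they call the lifted Kemeny constant. For a finite irreducible $P$, their main theorem~\cite[Thm.~1]{JDMB} says that the optimal score lies between $1/(2\Phi(P))$, where $\Phi(P)$ is the conductance, and the Kemeny constant $\kemeny(P)$. We give a simpler proof. The following example contains the whole idea of the lower bound.

\subsection{Example: Corridor Environment}
As in~\cite{JDMB}, let $P$ be the simple random walk on a path with four nodes. Under any lifting in stationarity, the patroller is on each side of the middle edge with probability $1/2$. At each step, it crosses that edge in a given direction with probability $1/6$.

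Let two independent patrollers follow the same lifting, and let $T\geq 1$ be the time at which the first one reaches the target. With probability $1/4$, both are on the side opposite the target at time $1$. The race is fair, so with probability at least $1/8$ this happens and the second patroller arrives no later than the first. It must then cross the middle edge toward the target in one of $T-1$ steps. Hence $1/8\leq \E[T-1]/6$, that is, $\E[T]\geq 7/4$. The bound in~\cite{JDMB} for this example is $3/4$.

\subsection{Related Work}
The only earlier proof of the theorem that we know is the one in~\cite{JDMB}. Its lower bound rests on an exit-time lemma. The authors expand the mean exit time from a set in a Neumann series, show that the terms form a convex sequence, and compare the sum with the area of a triangle. They then apply the lemma to each side of a cut and combine the two estimates. Their upper bound uses lumpability, an induction on first passage time probability matrices, and a comparison of three optimization problems. The lifting in our upper bound is theirs: it appears in a footnote of~\cite{JDMB} as a feasible point. The interpretation of the lifted Kemeny constant as a mean capture time is also theirs.

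The notion of lifting used here is due to Chen, Lov\'asz, and Pak~\cite{CLP}, following Diaconis, Holmes, and Neal~\cite{DHN}. Conductance lower bounds on the mixing time of liftings are proved in~\cite{CLP,AST}. Bounding the chance of leaving a set by the number of steps times the ergodic flow is the standard bottleneck argument for mixing times~\cite[Sec.~7.2]{LP}. Comparing a random variable with an independent copy is also a standard device. What we add is their combination: we apply the bottleneck estimate to one patroller over the random horizon set by the other.

For reversible MCs, the bound $\kemeny(P)\geq 1+1/\Phi(P)$ is classical~\cite[Ch.~4]{AF}, and further spectral bounds in terms of conductance appear in~\cite{Abiad}. These results do not cover non-reversible liftings.

\subsection{Contributions}
Our main contribution is a proof of the lower bound by one symmetry and one union bound. It replaces the exit-time lemma, including its series, convexity, and area arguments, and it treats both sides of the cut at once. It also improves the bound by an additive $1$. For the upper bound, we observe that the lifting from~\cite{JDMB} can be evaluated without computation. Two examples, which are not needed for the proof, show that the constants in the lower bound are sharp and that an optimal lifting need not exist.

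\section{Markov Chains}
Let $P=(p_{ij})$ be an irreducible MC on the nodes $\Snl=\{1,\dots,n\}$, with stationary distribution $\pi$. We take $n\geq2$ so that a cut exists. The \emph{ergodic flows} are $q_{ij}=\pi_ip_{ij}$, and we write $Q(A,B)=\sum_{i\in A,\,j\in B}q_{ij}$. The row sums and the column sums of $(q_{ij})$ are both given by $\pi$, so every $A\subseteq\Snl$ satisfies
\begin{equation}\label{eq:balance}
    Q(A,A^c)=\pi(A)-Q(A,A)=Q(A^c,A).
\end{equation}
The \emph{conductance}, which is positive by irreducibility, is
\begin{equation}\label{eq:conductance}
    \Phi(P)=\min_{\emptyset\neq A\subsetneq\Snl}\frac{Q(A,A^c)}{\pi(A)\pi(A^c)}.
\end{equation}
The \emph{Kemeny constant} is $\kemeny(P)=\sum_{i,j}\pi_i\pi_jm_i^j$, where $m_i^j$ is the mean of the first time $k\geq1$ at which the MC started from $i$ is at $j$.

\section{Lifted Markov Chains}
Let $V$ be a partition of a finite set $\Sl$ of virtual states into non-empty sets $S_1,\dots,S_n$. The elements of $S_i$ are the copies of node $i$. Consider an irreducible MC $\Pl$ on $\Sl$, started from its stationary distribution $\pil$. Let $X_k\in\Snl$ be the \emph{node} that it occupies at time $k$. The MC $\Pl$ is a \emph{lifting} of $P$ if
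\begin{equation}\label{eq:lifting}
    \Pr[X_k=i,\ X_{k+1}=j]=q_{ij}
\end{equation}
for all $i,j\in\Snl$ and $k\geq0$. This is~\cite[Eq.~(9)]{JDMB} read entry by entry. Summing over $j$ shows that each $X_k$ has distribution $\pi$. We write $\mathcal{L}(P,V)$ for the set of these irreducible liftings.

The \emph{lifted Kemeny constant} is
\[
    \liftK(\Pl)=\sum_{x\in\Sl}\sum_{j\in\Snl}\pil_x\,\pi_j\,m_x^{S_j},
\]
where $m_x^{S_j}<\infty$ is the mean of the first time $k\geq1$ at which $\Pl$ started from $x$ is in $S_j$. Equivalently, draw a target $J$ from $\pi$, independently of the trajectory $X=(X_k)_{k\geq0}$. Then
\begin{equation}\label{eq:capture}
    \liftK(\Pl)=\E[T],\quad T=\min\{k\geq1\mid X_k=J\}.
\end{equation}
We call $T$ the \emph{capture time}. Likewise, $\kemeny(P)=\E[T]$ when $X$ is a stationary trajectory of $P$ itself.

\section{Bounding the Improvement from Lifting}
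In this section we state the bounds and then prove each in turn.

\subsection{Main Results}
\begin{theorem}[Bounds on the Lifted Kemeny Constant]\label{thm:bounds}
    Let $P$ be an irreducible MC on $n\geq2$ nodes, and let $V$ be any partition as above. Some $\Pl\in\mathcal{L}(P,V)$ has $\liftK(\Pl)=\kemeny(P)$, and
    \begin{equation}\label{eq:bounds}
        1+\frac{1}{2\Phi(P)}\leq\inf_{\Pl\in\mathcal{L}(P,V)}\liftK(\Pl)\leq\kemeny(P).
    \end{equation}
\end{theorem}

This contains~\cite[Thm.~1]{JDMB}, whose lower bound is $1/(2\Phi(P))$. The proof occupies Sections~\ref{sec:upper} and~\ref{sec:lower}. The next two propositions complement the theorem and are proved in the Appendix.

\begin{prop}[Sharpness of the Constants]\label{prop:sharp}
    There is a sequence of irreducible two-node MCs $P$ with irreducible liftings $\Pl$ along which $\Phi(P)\to0$ and
    \[
        \liftK(\Pl)-1-\frac{1}{2\Phi(P)}\to0.
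    \]
\end{prop}

Thus neither the additive $1$ nor the factor $1/2$ in Eq.~\eqref{eq:bounds} can be increased in a bound valid for all $P$ and $V$.

The statement in~\cite{JDMB} has a minimum where Eq.~\eqref{eq:bounds} has an infimum. The two agree whenever an optimal lifting exists, but existence can fail.

\begin{prop}[Non-Attainment]\label{prop:inf}
    Let $P$ be the simple random walk on a triangle, and let $V$ give each node two copies. Then the infimum in Eq.~\eqref{eq:bounds} equals $2$ and is not attained.
\end{prop}

\subsection{Upper Bound in Theorem~\ref{thm:bounds}}\label{sec:upper}
A patroller is free to ignore its memory.

\begin{proof}[Proof of Upper Bound in Theorem~\ref{thm:bounds}]
    Run $P$ in stationarity, and at each time select a copy of the current node uniformly, using fresh randomness. The selected copies form a stationary MC $\Pl$ with $\pl_{xy}=p_{ij}/|S_j|$ for $x\in S_i$ and $y\in S_j$. It is irreducible because any path of $P$ can be followed through any choice of copies. Its node trajectory $X$ is the trajectory of $P$ that we started with. Hence Eq.~\eqref{eq:lifting} holds, and Eq.~\eqref{eq:capture} gives $\liftK(\Pl)=\kemeny(P)$.
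\end{proof}

\subsection{Lower Bound in Theorem~\ref{thm:bounds}}\label{sec:lower}
We now run the race from the corridor across a general cut.

\begin{proof}[Proof of Lower Bound in Theorem~\ref{thm:bounds}]
    Fix a lifting, with $X,J,T$ as in Eq.~\eqref{eq:capture}, and a set $A$ attaining the minimum in Eq.~\eqref{eq:conductance}. Let $X'$ be a copy of $X$ that is independent of $(X,J)$, and let $T'$ be its capture time for the same target $J$. Let $B\in\{A,A^c\}$ be the side that does not contain $J$. The event $F=\{X_1\in B,\ X'_1\in B\}$ has probability
    \[
        \Pr[F]=\pi(A^c)\pi(A)^2+\pi(A)\pi(A^c)^2=\pi(A)\pi(A^c).
    \]
    We claim that
    \begin{equation}\label{eq:race}
        \tfrac12\Pr[F]\ \leq\ \Pr[F,\ T'\leq T]\ \leq\ Q(A,A^c)\,\E[T-1].
    \end{equation}
    The first inequality holds because exchanging $X$ and $X'$ preserves $F$ and the law of $(X,X',J)$, and swaps $T$ and $T'$.

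    For the second, if $F$ occurs and $T'\leq T$, then $X'_k\in B$ and $X'_{k+1}\notin B$ for some $k\in\{1,\dots,T-1\}$. Conditioning on $(X,J)$ fixes $B$ and $T$ and does not change the law of $X'$. By Eqs.~\eqref{eq:balance} and~\eqref{eq:lifting}, each of these $T-1$ crossings then has probability $Q(A,A^c)$. The union bound, averaged over $(X,J)$, proves the claim.

    Dividing Eq.~\eqref{eq:race} by $Q(A,A^c)$ gives $1/(2\Phi(P))\leq\E[T]-1$.
\end{proof}

The only property of $X$ that was used, apart from the finiteness of $T$, is Eq.~\eqref{eq:lifting}. Therefore $\E[T]\geq1+1/(2\Phi(P))$ holds for every random trajectory satisfying Eq.~\eqref{eq:lifting}, even one that needs unbounded memory. If $T$ is infinite with positive probability, there is nothing to prove.

\section{Conclusion}
In this paper we derived both bounds of~\cite[Thm.~1]{JDMB} from the trajectory of the patroller on the graph. In the lower bound, $\pi(A)\pi(A^c)$ is the chance that a cut separates two patrollers from their target, $1/2$ comes from the fairness of their race, and $Q(A,A^c)$ is the chance of crossing toward the target in one step. Determining the optimal value for a given $P$ and $V$ is a separate problem that these bounds do not settle.

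\appendix

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
    Let $\Pl$ move deterministically around a cycle of $N=r+s$ virtual states, where $r,s\geq1$. The first $r$ states are copies of node $1$, and the other $s$ are copies of node $2$. This is a lifting of the MC $P$ with $p_{12}=1/r$ and $p_{21}=1/s$, which has $\pi=(r/N,s/N)$ and $1/\Phi(P)=rs/N$. The virtual state at time $1$ is uniform, and $T-1$ is the number of steps from it to $S_J$. Hence
    \[
    \begin{aligned}
        \E[T-1]&=\frac{s}{N}\cdot\frac{r(r+1)}{2N}+\frac{r}{N}\cdot\frac{s(s+1)}{2N}\\
        &=\frac{1}{2\Phi(P)}+\frac{rs}{N^2}.
    \end{aligned}
    \]
    Take $s=r^2$ and let $r\to\infty$. Then $\Phi(P)=(r+1)/r^2$ and $rs/N^2=r/(r+1)^2$ both tend to zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inf}}
\begin{proof}
    First, we show that every lifting has $\E[T]>2$. The first visits to the three nodes at times $k\geq1$ occur at distinct times, and $J$ is uniform. So $\E[T\mid X]\geq2$, with equality only if $X_1,X_2,X_3$ are distinct. If $\E[T]=2$, then by stationarity any three consecutive nodes are almost surely distinct, and the patroller never reverses direction. However, a finite irreducible MC almost surely makes each of its transitions of positive probability. By Eq.~\eqref{eq:lifting}, these include moves in both directions, which is a contradiction.

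    Now label the virtual states $(i,\sigma)\in\mathbb{Z}_3\times\{\pm1\}$ and fix $\epsilon\in(0,1)$. From $(i,\sigma)$, move to node $i+\sigma$ and then reverse $\sigma$ with probability $\epsilon$. This MC is irreducible and doubly stochastic. Each directed edge of the triangle has flow $1/6$, so it is a lifting of $P$.

    At time $1$ the patroller is at $J$, is facing $J$, or is at another node facing away from $J$, each with probability $1/3$. The mean remaining times are $0$, $1$, and $w$, where $w=1+(1-\epsilon)+\epsilon w$. Therefore
    \[
        \E[T]=1+\frac{1+w}{3}=2+\frac{\epsilon}{3(1-\epsilon)},
    \]
    which tends to $2$ as $\epsilon\to0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{JDMB}
Y.~John, G.~D\'iaz-Garc\'ia, J.~R. Marden, and F.~Bullo, ``Deceptive stochastic patrolling via Markov chain lifting,'' arXiv:2610.10903, 2026.

\bibitem{CLP}
F.~Chen, L.~Lov\'asz, and I.~Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{ACM Symposium on Theory of Computing}, 1999, pp. 275--281.

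\bibitem{DHN}
P.~Diaconis, S.~Holmes, and R.~M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Annals of Applied Probability}, vol.~10, no.~3, pp. 726--752, 2000.

\bibitem{AST}
S.~Apers, A.~Sarlette, and F.~Ticozzi, ``Characterizing limits and opportunities in speeding up Markov chain mixing,'' \emph{Stochastic Processes and their Applications}, vol.~136, pp. 145--191, 2021.

\bibitem{LP}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.

\bibitem{AF}
D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002, recompiled 2014.

\bibitem{Abiad}
A.~Abiad, \'A.~Carmona, A.~M. Encinas, E.~Ghorbani, M.~J. Jim\'enez, and \'A.~Samperio, ``Kemeny's constant via matrix compression and eigenvalue interlacing,'' arXiv:2609.17481, 2026.

\end{thebibliography}

\end{document}
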